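# Best Responses on Extension-parallel Networks without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a symmetric congestion game with $n$ players on an extension-parallel network, $n$ best responses lead to a pure Nash equilibrium (Fotakis (2010)). Fujishige, Goemans, Harks, Peis, and Zenklusen (2015) traced this to M-convexity of the potential. We show that no polynomial bound survives when players are confined to different sets of paths. We construct games with at most 27 distinct strategy sets in which, from a given configuration, *every* improving sequence to an equilibrium is exponentially long. With two strategy sets, *some* best-response sequences can already be exponentially long. In that case, however, every M-convex potential admits a best-response sequence to an equilibrium with at most $n+2n_1n_2$ steps, where $n_1$ and $n_2$ are the numbers of players having the two sets.

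*Keywords:* Congestion games, extension-parallel networks, best-response dynamics, M-convex function, lower bounds

## 1. Introduction

Few congestion games are known to have fast best-response dynamics. One example is due to Fotakis [5]: if $n$ players choose among all paths of an extension-parallel network, then $n$ best responses suffice. Fujishige, Goemans, Harks, Peis, and Zenklusen [6] showed that the potential of such a game is M-convex and that the dynamics is a greedy algorithm valid for all M-convex functions.

The model of [6] allows each player its own set of paths, and the potential is given by the same M-convex function whatever these sets are. The convergence theorem, however, assumes that they all coincide. On parallel links symmetry is not needed for polynomial convergence (Ieong et al. [10]), and the same is true of best responses in matroid congestion games (Ackermann, Röglin, and Vöcking [1]). One may therefore hope for a polynomial bound on extension-parallel networks, at least when there are few *classes*, a class being a maximal set of players with a common strategy set.

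We show that there is no such bound. With 27 classes, every improving sequence from a given configuration to an equilibrium can be exponentially long. If the number of classes is unrestricted, this happens even when each player has two strategies and each path has at most four arcs. With two classes, some best-response sequence can be exponentially long. We also prove that two classes cannot force all sequences to be long, whatever the M-convex potential. The worst-case lengths of best-response sequences to an equilibrium are thus as follows.

| Classes | Shortest sequence | Longest sequence |
|---|---|---|
| 1 | at most $n$ ([5, 6]) | at most $n$ ([5]) |
| 2 | at most $n+2n_1n_2$ (Theorem 7) | $2^{\Omega(n)}$ (Theorem 6) |
| 27 | $2^{\Omega(n)}$ (Theorem 3) | $2^{\Omega(n)}$ |

On general networks, instances in which all sequences are long were given in [1, 4], and games with player-specific sets of allowed arcs are PLS-complete [2]. It is also shown in [1] that copies of any inclusion-free non-matroid strategy set can be combined into a game with an exponentially long best-response sequence. That theorem neither bounds the number of classes nor requires the copies to fit into one extension-parallel network.

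Our examples follow a familiar scheme from local search (see [8, 11, 12]): gadgets with geometrically decreasing weights drive one another, and feedback excludes shortcuts. What is new is its realization by a single laminar convex function and a bounded number of strategy sets.

Sections 2 and 3 fix the terminology for congestion games and M-convex functions. Section 4 constructs the games in which every sequence is long. Sections 5 and 6 treat two classes.

## 2. Congestion Games on Extension-parallel Networks

An *extension-parallel network* ([9]) is built from single arcs by joining networks in parallel and by attaching a new arc at the source or at the sink. Let $W$ be its set of source–sink paths. Each arc $a$ has a nondecreasing cost function $c_a:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ with $c_a(0)=0$. Each of $n$ players has a nonempty strategy set contained in $W$.

A *configuration* assigns a strategy to every player. Its *load vector* $x\in\mathbb Z^W_{\ge0}$ counts the players on each path, and we write $x(X)=\sum_{w\in X}x(w)$. If $Q_a$ is the set of paths through $a$, a player on path $w$ pays $\sum_{a\in w}c_a(x(Q_a))$.

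A change of strategy by one player is an *improving step* if it strictly lowers that player's cost. It is a *best-response step* if, moreover, the new strategy is a cheapest one for that player. Sequences of such steps are called *improving sequences* and *best-response sequences*. An *equilibrium* is a configuration with no improving step.

We specify our networks by the following data:

- a finite set $W$ of *slots*, each with a *price* $c(w)\ge0$;
- a laminar family $\mathcal L$ of nonempty subsets of $W$, each member $X$ having an integer *threshold* $\theta(X)\ge0$ and a *toll* $\omega(X)\ge0$.

A player on slot $w$ pays

$$c(w)+\sum\{\omega(X)\mid w\in X\in\mathcal L,\ x(X)>\theta(X)\}. \tag{1}$$

To obtain the network, start with one arc for each slot $w$, costing $c(w)$ at every positive load. Process the sets $X\in\mathcal L$ in order of increasing size. For each $X$, join in parallel the current networks containing its slots, and attach at the source an arc that costs $0$ up to load $\theta(X)$ and $\omega(X)$ beyond. Finally join all remaining networks in parallel. The result is extension-parallel and has $|W|+|\mathcal L|$ arcs. Its paths correspond to the slots and have the costs (1).

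## 3. M-convex Functions

Let $\chi_u$ denote the unit vector of $u\in W$ and $\|\cdot\|$ the $\ell_1$-norm. Put $\Delta_n=\{x\in\mathbb Z^W_{\ge0}\mid x(W)=n\}$. A function $f:\mathbb Z^W\to\mathbb R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}f$ is *M-convex* if the following holds.

**(M-EXC)** For all $x,y\in\operatorname{dom}f$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ and

$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

We use two known results.

**Proposition 1** ([13, Theorem 6.13]). *M-convexity is preserved by adding a separable convex function, by restricting to an integer box, and by integer infimal convolution with an M-convex function, provided that the result has a nonempty effective domain and never equals $-\infty$.*

**Proposition 2** ([6, Lemma 4]). *On an extension-parallel network, Rosenthal's potential $\Phi(x)=\sum_a\sum_{k=1}^{x(Q_a)}c_a(k)$, with effective domain $\Delta_n$, is M-convex.*

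A change of strategy alters $\Phi$ and the mover's cost by the same amount [14]. As regards the dynamics, the games of Section 2 are therefore special cases of *games with an M-convex potential*. In such a game we are given an M-convex function $f$ with $\operatorname{dom}f\subseteq\Delta_n$. Each player chooses from its own subset of $W$, configurations have load vectors $x\in\operatorname{dom}f$, and every player's cost is $f(x)$.

## 4. Games in Which Every Sequence Is Long

**Theorem 3.** *For every $m\ge1$ there are two congestion games on extension-parallel networks, with at most $12m$ players, at most $39m$ arcs, and integer costs of $O(m)$ bits, such that:*

(a) *the first game has at most 27 classes;*

(b) *in the second game every player has two strategies and every path has at most four arcs.*

*Each game has a configuration from which every improving sequence to an equilibrium has at least $2^m$ steps.*

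Both games are derived from one *basic game* with $m$ levels. Each level has a row of eleven players, each of whom, except the first, imitates its predecessor. When the first one switches, a surplus of one player travels through ten *stations*. At station 2 the surplus starts the row of the level below. It cannot enter station 3 until that row has finished, and it cannot enter station 5 until that row has switched back. Stations 6 to 9 repeat the process. A twelfth player operates a gate, which is needed only for (a).

**Players and slots.** Level $\ell\in\{1,\dots,m\}$ has players $q_0,\dots,q_{10}$ and $g$, so that $n=12m$. Every player $q$ has two private slots, its *home* $h(q)$ and its *away slot* $a(q)$. These are its strategies in the basic game. Initially everybody is at home. The stations of a level are

$$S_j=\{a(q_{j-1}),\,h(q_j)\}\qquad(j=1,\dots,10).$$

Unprimed symbols refer to level $\ell$ and primed symbols to level $\ell+1$. For $\ell=m$ put $S'_j=\emptyset$.

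**The laminar family.** Level $\ell$ contributes three *hard sets*

$$\begin{aligned}
E&=\{h(g)\}\cup S_2\cup\dots\cup S_9\cup\{\text{all slots of levels below }\ell\},\\
T&=\{h(q_{10})\}\cup S'_3\cup S'_7,\\
U&=\{a(q_{10}),a(g)\}\cup S'_5\cup S'_9,
\end{aligned}$$

and a *control set* for each of its players:

$$\begin{aligned}
K(q_0)&=\{h(q_0)\}\cup S'_2\cup S'_6, & K(q_j)&=S_j\quad(1\le j\le9),\\
K(q_{10})&=S_{10}\cup S'_3\cup S'_7, & K(g)&=S_1\cup E.
\end{aligned}$$

The sets $K(q_0)$, $K(q_{10})$, $K(g)$, and $U$ are pairwise disjoint. We have $T\subseteq K(q_{10})$ and $E\subseteq K(g)$, and $E$ contains all sets contributed by lower levels. No set separates the two slots of a station $S_j$ with $j\le9$. Hence the family is laminar. Note that $K(q)$ contains $h(q)$ but not $a(q)$.

**Costs.** Define the *rank* of a player by $\kappa(q_j)=12\ell-j$ and $\kappa(g)=12\ell-11$. Put $\Lambda=3^{n+2}$ and $H=(m+1)\Lambda$. For a player $q$ of level $\ell$ let

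$$c(h(q))=\ell\Lambda,\qquad c(a(q))=\ell\Lambda+3^{\kappa(q)},\qquad \omega(K(q))=2\cdot3^{\kappa(q)}.$$

Every hard set has toll $H$. The threshold of a set is its initial load, with two exceptions. Each $U$ has threshold one more than its initial load, and $K(q_0)$ on level $m$ has threshold $0$.

Let $\xi_j\in\{0,1\}$ indicate that $q_j$ is away, and let $\eta$ indicate that $g$ is away. The load of $S_j$ exceeds its initial value by $e_j=\xi_{j-1}-\xi_j$. For $\ell=m$ we set $e'_2=1$ and $e'_j=0$ for $j\ne2$.

Call a configuration *admissible* if no hard set exceeds its threshold. For $E$, $T$, and $U$ this means, respectively,

$$\xi_1-\xi_9\le\eta, \tag{2}$$

$$e'_3+e'_7\le\xi_{10}, \tag{3}$$

$$\xi_{10}+\eta+e'_5+e'_9\le1. \tag{4}$$

Let $s(q)$ be the value of $x(K(q))-\theta(K(q))$ when $q$ is put at home and the others stay where they are. Then

$$\begin{aligned}
s(q_0)&=e'_2+e'_6, & s(q_j)&=\xi_{j-1}\quad(1\le j\le9),\\
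s(q_{10})&=\xi_9+e'_3+e'_7, & s(g)&=\xi_0-\xi_9.
\end{aligned} \tag{5}$$

Call $q$ *displaced* if it is at home and $s(q)\ge1$, or away and $s(q)\le0$.

**Lemma 4.** *In an admissible configuration, a player $q$ of level $\ell$ pays less than $(\ell+1)\Lambda$. Its switch to its other slot is improving if $q$ is displaced and the resulting configuration is admissible. Otherwise the switch strictly increases its cost.*

(Proof) The tolls of all control sets sum to less than $3^{n+1}$, which gives the first assertion. If the switch overloads a hard set, then $q$ has entered that set and pays at least $H\ge(\ell+1)\Lambda$.

Suppose that both configurations are admissible. A set containing both slots of $q$ charges the same amount in both. So only control sets separating the two slots matter. Apart from the slots of its owner,

- $K(q_0)$ separates only those of players of the next higher level;
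- $K(q_j)$, for $1\le j\le9$, separates only those of $q_{j-1}$;
- $K(q_{10})$ separates only those of $q_9$ and of players of the next higher level;
- $K(g)$ separates only those of $q_0$ and $q_9$.

Thus every control set other than $K(q)$ that separates the slots of $q$ has an owner of lower rank. These sets have total toll less than $3^{\kappa(q)}$. Disregarding them, the cost at home minus the cost away is $3^{\kappa(q)}$ if $s(q)\ge1$, and $-3^{\kappa(q)}$ otherwise. They cannot change its sign. □

A level is in *phase* $t\in\{0,\dots,21\}$ if, for every $j$, we have $\xi_j=1$ exactly when $j+1\le t\le j+11$. Then $e_j=1$ if $t=j$, $e_j=-1$ if $t=j+11$, and $e_j=0$ otherwise. The level *advances* when its phase increases by one modulo 22. This is a switch of $q_t$ if $t\le10$, and of $q_{t-11}$ if $t\ge11$. For $\ell=m$ put $t'=2$, in agreement with our convention for $e'_j$.

A configuration is *regular* if every level is in some phase and satisfies the following two conditions.

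**(R1)** $\eta=1$ if $2\le t\le9$, and $\eta=0$ if $t\notin\{1,\dots,10\}$.

**(R2)** The phases $t$ and $t'$ are related as in this table.

| $t'$ | Allowed values of $t$ |
|---|---|
| $2,\,6$ | $0,\dots,11$ |
| $3,\,7$ | $11,\dots,21$ |
| $4,\,8$ | $11,\dots,21$ and $0$ |
| any other value | $0$ |

The initial configuration is regular. In a regular configuration we call level $\ell$

- *resting* if $t=0$ and $t'\notin\{2,6\}$, or $t=11$ and $t'\in\{2,6\}$, or $t=21$ and $t'\in\{3,7\}$;
- *at the gate* if $(t,\eta)=(1,0)$ or $(t,\eta)=(10,1)$;
- *waiting* if $\ell>1$ and the phase $t^-$ of level $\ell-1$ satisfies either $t\in\{2,6\}$ and $t^-\ne11$, or $t\in\{4,8\}$ and $t^-\ne0$.

**Lemma 5.** *Every regular configuration is admissible. Its improving steps are exactly the switches of $g$ on levels at the gate, and the advances of levels that are neither resting, at the gate, nor waiting. Each of these steps leads to a regular configuration.*

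(Proof) We have $\xi_1-\xi_9=1$ only for $2\le t\le9$, so (R1) gives (2). If $t'\in\{3,7\}$, then $\xi_{10}=1$ by (R2), which gives (3). By (R1) we always have $\xi_{10}+\eta\le1$. If $t'\in\{5,9\}$, then $t=0$ and $\xi_{10}=\eta=0$. This gives (4).

Next we find the displaced players from (5).

- We have $s(g)\ge1$ exactly for $1\le t\le9$. By (R1), $g$ is displaced exactly when the level is at the gate.
- We have $s(q_0)\ge1$ exactly for $t'\in\{2,6\}$. By (R2), $q_0$ is displaced exactly when $t=0$ and $t'\in\{2,6\}$, or $t=11$ and $t'\notin\{2,6\}$.
- For $1\le j\le9$, player $q_j$ is displaced exactly when $t\in\{j,j+11\}$.
- If $t'\in\{3,7\}$, then $q_{10}$ is away and $s(q_{10})\ge1$. If $t'\in\{14,18\}$, then $t=0$ and $s(q_{10})=-1$. In these cases $q_{10}$ is not displaced. In all other cases it is displaced exactly when $t\in\{10,21\}$.

So among $q_0,\dots,q_{10}$ only the player whose switch advances the level can be displaced, and it is displaced unless the level is resting.

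The advance of a level at the gate violates (2) if $t=1$. If $t=10$ it violates (4), since then $t'\in\{2,6\}$. The advance of a waiting level violates (3) on the level below if $t\in\{2,6\}$, since then $t^-\le10$. If $t\in\{4,8\}$ it violates (4) on the level below, since then $t^-\ge11$. By Lemma 4, only the steps listed in the statement can be improving.

These steps preserve regularity. A switch of $g$ occurs at $t\in\{1,10\}$, where (R1) imposes nothing. An advance preserves (R1) because the level is not at the gate. It preserves (R2) with the level above because it is not resting. As for the level below, the advances $1\to2$ and $5\to6$ occur with $t^-=0$. Since the level is not waiting, $2\to3$ and $6\to7$ occur with $t^-=11$, and $4\to5$ and $8\to9$ occur with $t^-=0$. No other advance removes an allowed value of $t^-$.

The resulting configurations are therefore admissible, and the listed steps are improving by Lemma 4. □

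(Proof of Theorem 3) Consider an improving sequence of the basic game from the initial configuration to an equilibrium. By Lemma 5 all its configurations are regular.

In the equilibrium no level is at the gate. Suppose that some level is waiting, and let $\ell$ be the lowest such level. By the definitions, level $\ell-1$ is then not resting. As it is neither waiting nor at the gate, it can advance, a contradiction. Hence all levels are resting. In particular, level $m$ is in phase 11.

Suppose that level $\ell>1$ arrives in phase 11 a total of $k$ times. Then it passes through each of the phases 2 and 6 at least $k$ times. Each such passage begins with level $\ell-1$ in phase 0 and ends with it in phase 11. So level $\ell-1$ arrives in phase 11 at least $2k$ times. It follows that level 1 does so at least $2^{m-1}$ times, which takes at least $11\cdot2^{m-1}$ steps.

(a) We divide the players into groups. For each of the nine names $q_0,q_2,q_3,\dots,q_8,q_{10}$, group the players of that name by their level modulo 2. For each of the three names $q_1,q_9,g$, group them by their level modulo 3. This gives at most $9\cdot2+3\cdot3=27$ groups. Allow every player to use the slots of all members of its group.

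It suffices to show that, in a regular configuration, moving to another member's slot strictly increases the mover's cost. For a slot of a higher level this follows from its price and Lemma 4.

For lower levels, write $E_\ell$ for the set $E$ of level $\ell$, and put $E_0=\emptyset$ and $E_{m+1}=W$. These sets form a chain. Call $E_{z+1}\setminus E_z$ *zone* $z$. On level $\ell$, the slots of $q_0$ and $q_{10}$ lie in zone $\ell$, and those of $q_2,\dots,q_8$ lie in zone $\ell-1$. Each of $q_1,q_9,g$ has one slot in each of these two zones. By the choice of the groups, a move to a lower member's slot goes from some zone $z$ to a zone numbered at most $z-2$. It therefore enters both $E_z$ and $E_{z-1}$.

If the phase of level $z$ lies in $\{2,\dots,9\}$, then (2) is tight on level $z$. Otherwise level $z-1$ is in phase 0 by (R2), and (2) is tight on that level. In either case the move overloads a hard set and costs at least $H$. This proves (a).

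(b) On every level of the basic game, delete $g$, its two slots, and the sets $E$ and $K(g)$. Keep all other prices, thresholds, and tolls. Condition (2) disappears, as does the term $\eta$ in (4). Omit (R1), and regard no level as being at the gate. The proofs of Lemmas 4 and 5 and the count above then apply with the clauses about $g$ removed. Every slot now lies in at most three sets, a longest chain being $S'_3\subseteq T\subseteq K(q_{10})$. So every path has at most four arcs.

Finally, each level has at most 24 slots and 15 sets, which gives the bound on the number of arcs. □

**Remark 1.** In every configuration reached, each change of strategy strictly raises or strictly lowers the mover's cost. The bound therefore also holds if players may move between equally good strategies, as in the procedure of [6].

**Remark 2.** An equilibrium of these games can be computed in polynomial time. Give each slot arc its own head, join that head to one new vertex for each player allowed to use the slot, and let each player vertex demand one unit of flow. As in [4], an integral minimum-cost flow minimizes the potential. Thus Theorem 3 is a limitation of the dynamics alone.

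## 5. A Long Sequence with Two Classes

**Theorem 6.** *For every $m\ge2$ there is a congestion game on an extension-parallel network with two classes, $4m$ players, at most $12m$ arcs, and integer costs of $O(m)$ bits that has a best-response sequence of at least $2^m$ steps.*

(Proof) Level $\ell\in\{1,\dots,m\}$ has four players and five slots $v^\ell_0,\dots,v^\ell_4$. A player may use all slots on levels of the same parity as its own. Put $\Lambda=6^{m+1}$, $H=(m+1)\Lambda$, and $c(v^\ell_j)=\ell\Lambda+j\,6^\ell$. We use the following sets.

| Set | Threshold | Toll |
|---|---|---|
| each single slot | $1$ | $H$ |
| $E_\ell=\{v^\ell_2,v^\ell_4\}\cup\{\text{all slots of levels below }\ell\}$ | $4\ell-2$ | $H$ |
| $P_\ell=\{v^\ell_0,v^{\ell+1}_2,v^{\ell+1}_4\}$ for $\ell<m$ | $2$ | $5\cdot6^\ell$ |

The family is laminar, since the $E_\ell$ form a chain and $P_\ell\subseteq E_{\ell+1}\setminus E_\ell$.

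We consider only configurations in which the players of each level $\ell$ occupy four different slots of that level. Let $k_\ell$ be the index of the free slot. No toll $H$ is charged, and a player of level $\ell$ pays less than $(\ell+1)\Lambda$.

Let Move$(\ell)$ send the player on $v^\ell_{k_\ell+1}$ to $v^\ell_{k_\ell}$, with indices modulo 5. This increases $k_\ell$ by one modulo 5. We claim that, for $\ell<m$, it is a best-response step whenever $k_{\ell-1}\in\{0,1\}$ (no condition if $\ell=1$) and one of the following holds:

1. $k_\ell\in\{1,2,3\}$;
2. $k_\ell=0$ and $k_{\ell+1}\in\{2,4\}$;
3. $k_\ell=4$ and $k_{\ell+1}\notin\{2,4\}$.

In each case the price plus the toll paid for $P_\ell$ falls by $6^\ell$. Indeed, in case 2 the load of $P_\ell$ after the move is 2, and in case 3 its load before the move is 3. The toll of $P_{\ell-1}$ is less than $6^\ell$, so the move is improving.

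Every other move of this player increases its cost. An occupied slot costs at least $H$. A permitted slot of a higher level costs at least $(\ell+2)\Lambda$. A permitted slot of a lower level lies in $E_{\ell-1}$, which does not contain the mover's present slot and is at its threshold because $k_{\ell-1}\notin\{2,4\}$. This proves the claim.

Now define the following procedure, in which operations on level 0 are void.

**Procedure Run$(\ell)$**

Do twice: Move$(\ell)$; Move$(\ell-1)$; Move$(\ell)$; Run$(\ell-1)$.

Suppose that Run$(\ell)$, with $\ell<m$, starts with $k_\ell=1$, $k_{\ell+1}\notin\{2,4\}$, and $k_i=0$ for all $i<\ell$. We show by induction that it makes only best-response steps and ends with $k_i=0$ for all $i\le\ell$.

In the first repetition the three moves fall under cases 1, 2, 1, and in the second under cases 1, 2, 3. At each move the level below the mover has its free slot at index 0 or 1. The recursive calls start with $k_{\ell-1}=1$, with all lower indices 0, and with $k_\ell=3$ and $k_\ell=0$, respectively. So the induction hypothesis applies to both calls.

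Run$(1)$ makes four steps, and Run$(\ell)$ makes at least twice as many as Run$(\ell-1)$. Starting with $k_{m-1}=1$ and all other indices 0, Run$(m-1)$ makes at least $2^m$ steps. □

## 6. A Short Sequence with Two Classes

The next theorem shows that the number 27 in Theorem 3 cannot be lowered to 2, even if arbitrary M-convex potentials are allowed.

**Theorem 7.** *Consider a game with an M-convex potential and two classes, of $n_1$ and $n_2$ players, where $n=n_1+n_2$. From every configuration there is a best-response sequence that reaches an equilibrium in at most $n+2n_1n_2$ steps.*

As with the bound $n$ of [6], the number of strategies plays no role.

Let $f$ be the potential and let $R$ and $B$ be the two strategy sets. We begin with two reductions.

First, we may assume that $\operatorname{dom}f=\Delta_n$. Otherwise replace $f$ by the restriction to $\Delta_n$ of $\min_y\{f(y)+C\|x-y\|\}$. This minimum is the convolution of $f$ with the M-convex function $C\|\cdot\|$ on the hyperplane $x(W)=0$, so Proposition 1 applies. For large $C$ the new function agrees with $f$ on $\operatorname{dom}f$ and elsewhere exceeds all finite values of $f$. Hence the improving steps from the original configurations are unchanged.

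Second, we may assume that $W$ is the disjoint union of $R$ and $B$. Delete unused elements, split every common element into two copies, and evaluate $f$ after adding the loads of the copies. To check (M-EXC) for $x,y,u$, exchange $u$ with its twin if $x$ is smaller than $y$ there. Otherwise apply (M-EXC) to the unsplit vectors, and take a copy of the resulting $v$ on which $x$ is smaller than $y$.

Write vectors as $x=(r,b)$ with $r\in\mathbb Z^R_{\ge0}$ and $b\in\mathbb Z^B_{\ge0}$. Let $|r|$ be the sum of the components of $r$, and let $\wedge$ denote the componentwise minimum.

Suppose for the moment that $F$ is M-convex and injective on $\operatorname{dom}F=\Delta_n$. For $|b|\le n$ let $\rho(b)$ be the minimizer of $F(\cdot,b)$, and for $|r|\le n$ let $\beta(r)$ be the minimizer of $F(r,\cdot)$. For $j=0,\dots,n$ let $z_j=(r_j,b_j)$ minimize $F$ subject to $|b|=j$. Then $r_j=\rho(b_j)$ and $b_j=\beta(r_j)$.

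The following facts are essentially known. Part (i) is a substitutes property (cf. [13]), part (ii) uses the argument of Crandall and Tartar [3], and part (iii) goes back to Gabow and Tarjan [7] for matroids (see also [16]).

**Lemma 8.** *For such a function $F$:*

(i) *If $b\le b'$, then $\rho(b)\ge\rho(b')$. The same holds for $\beta$.*

(ii) *$\|\rho(b)-\rho(b')\|\le\|b-b'\|$ for all $b,b'$. The same holds for $\beta$.*

(iii) *$r_0\ge r_1\ge\dots\ge r_n=0$ and $0=b_0\le b_1\le\dots\le b_n$.*

(Proof) (i) Suppose that $\rho(b')(u)>\rho(b)(u)$. Apply (M-EXC) to $(\rho(b'),b')$, $(\rho(b),b)$, and $u$. Since $b'\ge b$, the element $v$ lies in $R$. The exchange leaves both $B$-parts unchanged, which contradicts the uniqueness of the two minimizers.

(ii) Put $b''=b\wedge b'$. By (i) we have $\|\rho(b'')-\rho(b)\|=|b|-|b''|$, and likewise for $b'$. These two quantities sum to $\|b-b'\|$.

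(iii) Apply (M-EXC) to $z_{j+1}$, $z_j$, and some $u\in B$ with $b_{j+1}(u)>b_j(u)$. By uniqueness $v\notin B$. The two new points thus have $B$-parts of sizes $j$ and $j+1$, and must be the corresponding minimizers. Hence $z_{j+1}=z_j+\chi_u-\chi_v$ with $v\in R$. □

We now return to $f$, which may have ties. Let $M_j$ be its set of minimizers subject to $|b|=j$. Our measure of progress is

$$D(x)=\frac12\sum_{j=0}^n\ \min_{z\in M_j}\|x-z\|.$$

For a load vector $x$ put

$$F_x(y)=f(y)+\varepsilon\|y-x\|+\langle d,y\rangle,$$

where $\varepsilon>0$ is small and $d$ is generic and much smaller than $\varepsilon$. This function is M-convex and injective on $\Delta_n$. It orders points first by $f$ and then by their distance from $x$. In particular, its point $z_j$ is a point of $M_j$ nearest to $x$.

An *$R$-update* replaces $x=(r,b)$ by $(\rho(b),b)$, where $\rho$ is taken for $F_x$. Thus $\rho(b)$ is a minimizer of $f(\cdot,b)$ nearest to $r$. A *$B$-update* is defined symmetrically. The next lemma is a standard exchange argument (cf. [15]).

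**Lemma 9.** *An $R$-update from $x$ to $x'$ can be carried out by $\frac12\|x-x'\|\le n_1$ best-response steps.*

(Proof) Let $x=(r,b)\ne x'=(r',b)$, where $r'$ is any minimizer of $f(\cdot,b)$ nearest to $r$. Choose $u$ with $x(u)>x'(u)$, and let $v$ be given by (M-EXC). Both lie in $R$. Since $x'+\chi_u-\chi_v$ is nearer to $x$ than $x'$ is, its value exceeds $f(x')$. Hence $f(x-\chi_u+\chi_v)<f(x)$, and a player on $u$ can improve.

Let $w\in R$ be a best response of that player, and put $y=x-\chi_u+\chi_w$. If $x(w)\ge x'(w)$, apply (M-EXC) to $y$, $x'$, and $w$. By the minimality of $x'$ we obtain $\tilde w\in R$ with $y(\tilde w)<x'(\tilde w)$ and $f(x-\chi_u+\chi_{\tilde w})\le f(y)$. Here $\tilde w\ne u$, because $y(u)\ge x'(u)$. So $\tilde w$ is also a best response, and $x(\tilde w)<x'(\tilde w)$.

In either case some best-response step reduces the distance to $x'$ by 2. By the triangle inequality $r'$ remains a nearest minimizer, and we can repeat the argument. □

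**Lemma 10.** *Let $x=(r,b)$, where $b$ minimizes $f(r,\cdot)$. If an $R$-update takes $x$ to $x'=(r',b)$, then*

$$D(x')\le D(x)-\tfrac12\|x-x'\|.$$

(Proof) Take $\rho$, $\beta$, and $z_j$ for $F_x$. Then $b=\beta(r)$ and $r'=\rho(b)$. Lemma 8(ii) gives

$$\|r'-r_j\|\le\|b-b_j\|\le\|r-r_j\|\qquad(j=0,\dots,n).$$

Since $|r|=|r'|$, it follows that

$$\delta_j:=\tfrac12\bigl(\|x-z_j\|-\|x'-z_j\|\bigr)=|r'\wedge r_j|-|r\wedge r_j|\ge0. \tag{6}$$

As $z_j$ is a point of $M_j$ nearest to $x$, we have $D(x)-D(x')\ge\sum_j\delta_j$.

By Lemma 8(iii) we can write $r_{j-1}=r_j+\chi_{u_j}$. For $p\in\mathbb Z^R_{\ge0}$ put

$$I(p)=\{j\in\{1,\dots,n\}\mid p(u_j)\ge r_{j-1}(u_j)\}.$$

The difference $|p\wedge r_{j-1}|-|p\wedge r_j|$ is 1 for $j\in I(p)$ and 0 otherwise. Hence $|I(p)|=|p\wedge r_0|$. Also $I(r\wedge r')=I(r)\cap I(r')$, and $r'\le\rho(0)=r_0$ by Lemma 8(i). Therefore

$$|I(r')\setminus I(r)|=|r'|-|r\wedge r'|=\tfrac12\|x-x'\|.$$

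For each $j\in I(r')\setminus I(r)$, (6) gives $\delta_{j-1}=\delta_j+1\ge1$. Summing over these $j$ proves the lemma. □

(Proof of Theorem 7) Lemmas 9 and 10 also hold with $R$ and $B$ interchanged. Perform an $R$-update and then a $B$-update. This takes at most $n$ steps. Let $x=(r,b)$ be the result, and take $z_j=(r_j,b_j)$ for $F_x$.

We have $b=\beta(r)\le\beta(0)=b_n$. Lemma 8(i), applied to the function used in the first update, shows that some point of $M_0$ has $R$-part at least $r$. Such points are exactly the points of $M_0$ at the least possible distance $2n_2$ from $x$. Hence $r\le r_0$.

Since $r,r_j\le r_0$ and $b,b_j\le b_n$, we get

$$|r\wedge r_j|\ge\max\{0,n_1-j\},\qquad |b\wedge b_j|\ge\max\{0,j-n_1\}.$$

Consequently

$$\tfrac12\|x-z_j\|=n-|r\wedge r_j|-|b\wedge b_j|\le n-|j-n_1|.$$

Put

$$\sigma=\sum_{j=0}^n|j-n_1|=\sum_{j=0}^n|j-n_2|=\tfrac12(n_1^2+n_2^2+n).$$

Then $D(x)\le n(n+1)-\sigma$. On the other hand, the load vector of any configuration has distance at least $2|j-n_2|$ from $M_j$, so $D$ is always at least $\sigma$.

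Continue with alternating $R$- and $B$-updates until one of them changes nothing. Each starts at a point that is optimal for the other class. By Lemmas 9 and 10, their total number of steps is at most

$$n(n+1)-2\sigma=2n_1n_2.$$

At the end neither class can lower $f$, even by a joint move. In particular the configuration is an equilibrium. □

## 7. Concluding Remarks

M-convexity of the potential guarantees a short best-response sequence for one or two classes, but not for 27, even on extension-parallel networks. The least number of classes that can make every sequence exponentially long thus lies between 3 and 27. We have not determined it, either for these networks or for general M-convex potentials. We also do not know whether the quadratic term in Theorem 7 is necessary.
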